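# Optimality of the modulus iteration for nonnegative Tikhonov regularization with a black-box fast transform

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a fast transform diagonalizes the normal equations, Tikhonov regularization costs two transforms. We determine the cost once a nonnegativity constraint is added. In our model the eigenvalues are known, the orthogonal transform is available only as a black box, and only transforms are counted. For every positive spectrum, every dimension $n$, and every relative accuracy $\varepsilon\le 1/2$ from a given starting vector, we find the randomized complexity up to absolute constants. When many eigenvalues lie near each end of the spectrum, no randomized algorithm improves on the contraction factor of the modulus iteration. The proof rests on a subharmonicity argument for linear systems with a random unitary matrix. It also shows that the Chebyshev rate of the conjugate gradient method is optimal among randomized algorithms that use $o(n)$ matrix-vector products, and that the same rate is optimal up to a factor two in the exponent for algorithms that use fewer than about $n/16$ products. The lower bounds do not apply to algorithms that exploit the entries of the Fourier matrix.

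Keywords: modulus-based method, constrained minimization, ill-posed problem, randomized algorithm, lower bound

## 1. Introduction

Image restoration often leads to problems of the form

$$\min_{x\ge 0}\ \frac1p\|Ax-b\|_p^p+\frac{\mu}{q}\|Lx\|_q^q,\qquad 0<p,q\le 2, \tag{1}$$

where $A$ is a blurring matrix and $L$ is the identity or a tight frame, so that $L^TL=I$. Buccini, Pasha and Reichel [1] treat a smoothed version of (1) with the fixed quadratic majorants of [2]. Every step of their method requires the solution of a nonnegative Tikhonov problem

$$\min_{x\ge0}Q(x),\qquad Q(x)=\tfrac12x^TMx-c^Tx,\qquad M=A^TA+\eta I, \tag{2}$$

with $\eta>0$. For $p=q=2$, problem (1) is itself of this form.

Under periodic boundary conditions we have

$$M=F^T\Lambda F,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad\lambda_1\ge\dots\ge\lambda_n>0, \tag{3}$$

where $F$ is a real orthogonal form of the Fourier matrix. Without the constraint, the solution $F^T\Lambda^{-1}Fc$ costs two transforms. With the constraint, algorithm 3 of [1] uses the modulus iteration [3–5]. This costs two transforms per step and contracts by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\lambda_1/\lambda_n$. The factor is the same as in the Chebyshev bound for the conjugate gradient (CG) method, which uses no diagonalization at all. It is natural to ask whether a better use of (3) could recover part of the lost speed.

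We answer this question for algorithms that know $\Lambda$ and access $F$ only through products with $F$ and $F^T$. Such algorithms can apply any spectral filter, solve with $M+\gamma I$ for any $\gamma\ge0$, and compute any eigenvector, each with at most two transforms. Define

$$\rho_j=\frac{\sqrt{\lambda_j}-\sqrt{\lambda_{n+1-j}}}{\sqrt{\lambda_j}+\sqrt{\lambda_{n+1-j}}}\quad(1\le j\le n/2),\qquad \rho_j=0\quad(j>n/2),$$

$$K(\varepsilon)=\min\{j\ge1:\rho_j^{\,j}\le\varepsilon\}. \tag{4}$$

We prove the following results.

- For every spectrum and $0<\varepsilon\le1/2$, the number of transforms that a randomized algorithm needs to reduce the objective gap of a given starting vector by $\varepsilon^2$ lies between $K(\varepsilon)/224-2$ and $14K(\varepsilon)$ (theorem 8).
- If many eigenvalues lie near $\lambda_1$ and many near $\lambda_n$, then the contraction factor of the modulus iteration is optimal, even when transforms are applied in parallel batches (theorem 7 and corollary 9).
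- For positive definite systems with $\kappa\ge2$, an expected relative error $\varepsilon\le1/100$ in the energy norm requires of the order of $\min\{n,\sqrt\kappa\log(1/\varepsilon)\}$ matrix-vector products. The Chebyshev rate is sharp when $o(n)$ products are used (corollary 10).

Lower bounds for deterministic linear solvers go back to Nemirovsky and Yudin [6]. Braverman *et al* [7] obtained a randomized bound that is tight up to logarithmic factors. Liu *et al* [8] gave bounds, also up to logarithmic factors, under eigenvalue decay. The closest earlier work is by Dereziński, Epperly and Meyer [9], who build on [10]; see also Shamir [11]. For the relative residual, they prove a randomized bound $\frac{1-o(1)}4\sqrt\kappa\log(1/\varepsilon)$ for positive definite systems, which is half of the CG count. They prove a corresponding bound for general systems. Their construction for general systems requires $n\gtrsim\kappa^6$, and they leave smaller dimensions open. We are not aware of an earlier randomized bound without logarithmic loss in a dimension proportional to the number of products, or of one for (2) with a prescribed spectrum. Lower bounds for proximal oracles, such as [12], hide all the functions involved. Here the constraint is known, and so is the active set of the hard instances.

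Some ingredients are borrowed. Conditioning on a hidden Haar matrix is used in [9]. Averaging over a phase to bound a logarithmic growth rate from below is Herman's method [13]. The embedding in section 4 is in the spirit of Halmos [14] and of Fan and Pall [15]. The upper bounds use standard tools. Our contribution is the lower bound, whose key is a determinant supermartingale that controls adaptive queries.

Section 2 defines the model and gives the upper bounds. Section 3 proves the lower bound for random unitary systems. Sections 4 and 5 apply it to constrained and unconstrained problems. Section 6 contains examples, and section 7 concludes.

## 2. Modulus-based iterative methods

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_M=(x^TMx)^{1/2}$, and $x^*$ for the solution of (2). Arithmetic is exact.

**Definition 1.** Fix $\Lambda$. An *instance* consists of an orthogonal matrix $F$, a vector $c$, and a starting vector $x_0\ge0$. For $1\le k\le m$, a *$(k,m)$-algorithm* receives $\Lambda$, $c$ and $x_0$. It evaluates at most $m$ products with $F$ or $F^T$ and returns a vector $\hat x\ge0$. Its products with $F$ are made in at most $k$ batches, and the vectors of a batch are chosen before any of their images is seen. The algorithm may be adaptive and randomized, and all other computation is free. Its error is

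$$\operatorname{err}(\hat x)=\left(\frac{Q(\hat x)-Q(x^*)}{Q(x_0)-Q(x^*)}\right)^{1/2},$$

which we take to be zero if $x_0=x^*$.

Let $\mathcal E(k,m)$ be the infimum, over $(k,m)$-algorithms, of the worst-case expected error. Let $\mathcal C(\varepsilon)$ be the least $m$ for which some $(m,m)$-algorithm achieves $\operatorname{err}\le\varepsilon$ with probability at least $1/2$ on every instance.

Let $g^*=Mx^*-c$. The optimality conditions are $x^*\ge0$, $g^*\ge0$ and $(g^*)^Tx^*=0$. Hence

$$Q(x)-Q(x^*)=\tfrac12\|x-x^*\|_M^2+(g^*)^Tx. \tag{5}$$

With $\gamma=\sqrt{\lambda_1\lambda_n}$, the modulus iteration reads

$$z_{i+1}=(\gamma I+M)^{-1}\big((\gamma I-M)|z_i|+c\big). \tag{6}$$

We start it at $z_0=\frac12(x_0-(Mx_0-c)/\gamma)$. The following is the usual contraction estimate [4, 5], expressed in our error measure.

**Proposition 2.** *The vector $\hat x=z_k+|z_k|$ satisfies $\operatorname{err}(\hat x)\le\sqrt\kappa\,\rho_1^k$. Hence $\mathcal E(k+1,2k+3)\le\sqrt\kappa\,\rho_1^k$.*

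**Proof.** The vector $z^*=\frac12(x^*-g^*/\gamma)$ satisfies $x^*=|z^*|+z^*$ and $g^*=\gamma(|z^*|-z^*)$. It is therefore a fixed point of (6). Since $\|(\gamma I+M)^{-1}(\gamma I-M)\|=\rho_1$, we have $\|z_k-z^*\|\le\rho_1^k\|z_0-z^*\|$.

Next, $z_0-z^*=\frac12(I-M/\gamma)(x_0-x^*)$, and $|1-\lambda/\gamma|\le\sqrt{\lambda/\lambda_n}$ on $[\lambda_n,\lambda_1]$. Together with (5), this gives

$$\|z_0-z^*\|^2\le\frac{Q(x_0)-Q(x^*)}{2\lambda_n}.$$

Write $t^\pm=\max\{\pm t,0\}$. For real $t$ and $s$,

$$2\lambda_1(t^+-s^+)^2+4\gamma\,t^+s^-\le2\lambda_1(t-s)^2.$$

Summing over the components and using (5) yields $Q(\hat x)-Q(x^*)\le2\lambda_1\|z_k-z^*\|^2$. This proves the error bound.

The setup requires $Fc$ and $Fx_0$, which form one batch, and one product with $F^T$. Each step requires one product of each kind. □

Outlying eigenvalues can be removed by deflation.

**Proposition 3.** *For $j,k\ge1$, there is a deterministic $(k,2k+2j)$-algorithm with $\operatorname{err}\le\sqrt2\,\rho_j^{k/4}$.*

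**Proof.** If $j>n/2$, then $n$ products with $F^T$ reveal $F$, and (2) can be solved exactly.

Otherwise, compute the eigenvectors $F^Te_i$ for $i<j$ and for $i>n+1-j$. Let $\widetilde M$ be obtained from $M$ by replacing all the other eigenvalues by $\lambda_j$. This matrix is explicitly known, and $\kappa_j^{-1}\widetilde M\preceq M\preceq\widetilde M$, where $\kappa_j=\lambda_j/\lambda_{n+1-j}$.

Apply the accelerated projected gradient method in the inner product defined by $\widetilde M$. Each step needs one product with $M$, and the projections need no transforms. By [16, theorem 10.42], the objective gap after $k$ steps is at most

$$(1-\kappa_j^{-1/2})^k\Big(Q(x_0)-Q(x^*)+\frac1{2\kappa_j}\|x_0-x^*\|^2_{\widetilde M}\Big).$$

By (5), the last factor is at most $2(Q(x_0)-Q(x^*))$. Finally, $1-\kappa_j^{-1/2}=2\rho_j/(1+\rho_j)\le\sqrt{\rho_j}$. □

## 3. A lower bound for random unitary systems

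Let $W\in\mathbb C^{N\times N}$ be a Haar-distributed unitary matrix, let $e\in\mathbb C^N$ be a fixed unit vector, and let $0<\rho<1$. We study algorithms that approximate

$$y=(I-\rho W)^{-1}e \tag{7}$$

from products with $W$ and $W^*$. In this section a superscript $*$ denotes the adjoint.

We describe what is known about $W$ by a subspace $\mathcal V$ on which $W$ has been revealed, together with its image $\mathcal U=W\mathcal V$. Initially both are trivial. A *step* adds a unit vector $v\perp\mathcal V$ to $\mathcal V$ and adds $u=Wv$ to $\mathcal U$. In a *forward* step, $v$ is determined by the history. In a *backward* step, $u$ is. Any product with $W$ or $W^*$ can be answered after at most one step.

Given the history, the restriction $W:\mathcal V^\perp\to\mathcal U^\perp$ is Haar distributed. This follows by induction. Indeed, a Haar unitary map sends a fixed unit vector to a uniformly distributed one, and given this image it is Haar distributed between the two complements. The same holds for its adjoint. In particular, $u$ is uniform on the unit sphere of $\mathcal U^\perp$ in a forward step, and $v$ is uniform on the unit sphere of $\mathcal V^\perp$ in a backward step.

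Let $P_{\mathcal V}$ denote the orthogonal projector onto $\mathcal V$. The history determines

$$R=(I-\rho WP_{\mathcal V})^{-1},\qquad f=P_{\mathcal V^\perp}Re,\qquad T=\rho P_{\mathcal V^\perp}R\big|_{\mathcal U^\perp},\qquad D=-\log|\det T|.$$

Here $T$ maps $\mathcal U^\perp$ to $\mathcal V^\perp$. Both spaces have the same dimension $d$, and the determinant is taken in orthonormal bases. Initially $f=e$, $T=\rho I$, and $D=N\log(1/\rho)$.

The vector $f$ is the right-hand side of the system that remains after the known part of $W$ has been eliminated. We will show that $f$ cannot decrease quickly. A subscript $+$ refers to the state after a step.

**Lemma 4.** *We have $\|T\|\le\rho$, and therefore $D\ge0$. Let $\tau=v^*Tu$ and $P=I-vv^*$. Then*

$$f_+=Pf+\frac{v^*f}{1-\tau}\,PTu,\qquad |\det T_+|=\frac{|\det(T-vu^*)|}{|1-\tau|}. \tag{8}$$

**Proof.** Let $w\in\mathcal U^\perp$ and $z=Rw$. The sum $z=w+\rho WP_{\mathcal V}z$ is orthogonal, so

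$$\|z\|^2=\|w\|^2+\rho^2\|P_{\mathcal V}z\|^2.$$

Hence $\|P_{\mathcal V^\perp}z\|\le\|w\|$, which shows that $\|T\|\le\rho$.

A step adds $uv^*$ to $WP_{\mathcal V}$. The Sherman–Morrison formula gives $R_+=R+\rho Ruv^*R/(1-\tau)$. This yields the expression for $f_+$, as well as

$$T_+=P\Big(T+\frac{Tuv^*T}{1-\tau}\Big)\Big|_{\mathcal U_+^\perp}.$$

In orthonormal bases that begin with $u$ and $v$, this is the Schur complement of the leading entry $\tau-1$ of $T-vu^*$. The determinant formula follows. □

We will use the following consequence of subharmonicity. If $\Phi$ is a vector-valued function that is analytic near the closed unit disk, then

$$\frac1{2\pi}\int_0^{2\pi}\log\|\Phi(\mathrm e^{\mathrm i t})\|\,dt\ge\log\|\Phi(0)\|. \tag{10}$$

Equality holds for a scalar function without zeros in the closed disk. We write $\mathbb E'$ for expectation conditional on the history.

**Lemma 5.** *Assume that $d\ge3$, $D<\infty$ and $f\ne0$.*

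*(a) In every step, $\mathbb E'D_+\le D$.*

*(b) In a backward step, $\mathbb E'\log\|f_+\|\ge\log\|f\|-\dfrac1{d-2}$.*

*(c) In a forward step, $\mathbb E'\log\|f_+\|\ge\log\|f\|-\dfrac{1+D}{d-2}$. If $v\perp f$, then $f_+=f$.*

*(d) If a unit vector $v\in\mathcal V^\perp$ is determined by the history, then $\mathbb E'\log|v^*y|\ge\log|v^*f|$.*

**Proof.** Let $|\zeta|=1$. The conditional distribution of a forward step is invariant under $u\mapsto\zeta u$, and that of a backward step is invariant under $v\mapsto\bar\zeta v$. We may therefore average over $\zeta$ first. In both cases $\tau$ becomes $\zeta\tau$, the matrix $vu^*$ becomes $\bar\zeta vu^*$, and $f_+$ becomes

$$f_+(\zeta)=Pf+\frac{\zeta\,v^*f}{1-\zeta\tau}\,PTu.$$

Since $|\tau|\le\rho<1$, this function is analytic near the closed unit disk.

(a) The average of $\log|1-\zeta\tau|$ is zero. The determinant of $T-\bar\zeta vu^*$ is a polynomial in $\bar\zeta$. By (10), the average of the logarithm of its modulus is at least $\log|\det T|$. Now use (8).

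(b) By (10), $\mathbb E'\log\|f_+\|\ge\mathbb E'\log\|Pf\|$. The ratio $\|Pf\|^2/\|f\|^2$ has the distribution $\mathrm{Beta}(d-1,1)$, and the expectation of its logarithm is $-1/(d-1)$.

(c) The second assertion is immediate from (8). For the first, let $\Pi$ be the orthogonal projector of $\mathcal V^\perp$ onto the complement of $\operatorname{span}\{v,f\}$. Since $\Pi Pf=0$, the function

$$\Phi(\zeta)=(I-\Pi)f_+(\zeta)+\zeta^{-1}\Pi f_+(\zeta)$$

is analytic near the closed unit disk. It has the same norm as $f_+(\zeta)$ on the unit circle. Because $\|\Pi Tu\|\le1$,

$$\|\Phi(0)\|^2=\|Pf\|^2+|v^*f|^2\|\Pi Tu\|^2\ge\|f\|^2\|\Pi Tu\|^2.$$

Thus (10) gives

$$\mathbb E'\log\|f_+\|\ge\log\|f\|+\mathbb E'\log\|\Pi Tu\|.$$

Let $s_1\ge\dots\ge s_d$ be the singular values of $T$. The matrix $\Pi T$ is determined by the history. It differs from $T$ by a matrix of rank at most two, so its $i$th singular value is at least $s_{i+2}$ for $i\le d-2$. Let $u_i$ be the coordinates of $u$ in a right singular basis of $\Pi T$, and put $\omega=\sum_{i\le d-2}|u_i|^2$. Concavity of the logarithm gives

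$$\log\|\Pi Tu\|\ge\frac12\log\omega+\sum_{i=1}^{d-2}\frac{|u_i|^2}{\omega}\log s_{i+2}.$$

The variable $\omega$ has the distribution $\mathrm{Beta}(d-2,2)$, so

$$\mathbb E'\log\omega=-\frac1{d-2}-\frac1{d-1}.$$

By symmetry, $\mathbb E'(|u_i|^2/\omega)=1/(d-2)$. Moreover, $\sum_{i\ge3}\log s_i\ge-D$, because $s_1,s_2\le1$. Hence $\mathbb E'\log\|\Pi Tu\|\ge-(1+D)/(d-2)$.

(d) Given the history, $WP_{\mathcal V^\perp}$ and $\zeta WP_{\mathcal V^\perp}$ have the same distribution. The function

$$\zeta\mapsto v^*(I-\rho WP_{\mathcal V}-\zeta\rho WP_{\mathcal V^\perp})^{-1}e$$

is analytic near the closed unit disk. It equals $v^*y$ at $\zeta=1$ and $v^*f$ at $\zeta=0$. Apply (10). □

We can now bound the error of an arbitrary algorithm.

**Theorem 6.** *Let $1\le k\le m$, $N\ge4m+4$ and $0<\bar\rho<1$. Put*

$$\theta=\frac N{N-2m-2}\le2,\qquad\rho=\min\Big\{\bar\rho,\sqrt{k/(k+1)}\Big\}.$$

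*Suppose that a randomized algorithm evaluates at most $m$ products with $W$ or $W^*$, and that those with $W$ are made in at most $k$ batches. Then its approximation $\hat y$ of (7) satisfies*

$$\exp\mathbb E\log\frac{\|\hat y-y\|}{\|y\|}\ge\frac1{44}\,\bar\rho^{\,\theta(k+1)}.$$

**Proof.** Condition on the internal randomness of the algorithm. We answer its requests by steps.

For a batch of products with $W$, project the span of the batch onto $\mathcal V^\perp$. Choose an orthonormal basis of this projection in which all vectors except possibly the last are orthogonal to $f$, and process the vectors in this order. By lemma 5(c), only the last step of the batch can change $f$. We call that step *charged*.

When the algorithm has finished, we make at most one charged forward step to ensure that $\hat y\in\mathcal V$. Let

$$h=\lfloor(1-\rho^2)^{-1}\rfloor,\qquad\text{so that}\qquad 1\le h\le k+1.$$

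For $l=1,\dots,h$, let $f_l$ be the current value of $f$ and set $v_l=f_l/\|f_l\|$. If $l<h$, make a charged forward step with $v_l$.

Altogether there are at most $m+h\le2m+1$ steps, and at most $k+h$ of them are charged. Before each step, $d-2\ge\Delta:=N-2m-2$. Lemma 5 shows inductively that $D<\infty$ and $f\ne0$ almost surely. Also, $\|f\|\le(1-\rho)^{-1}$, so the expectations below are well defined.

By lemmas 4 and 5(a), $D$ is a nonnegative supermartingale. Whether the next step is charged is determined by the history. Optional stopping therefore bounds the expectation of $D$ just before the $i$th charged step, on the event that this step occurs, by $N\log(1/\rho)$. Summing the inequalities in lemma 5(b) and (c), we obtain for each $l$

$$\mathbb E\log\|f_l\|\ge-\frac{2m+1+(k+h)N\log(1/\rho)}{\Delta}\ge-1-\theta(k+h)\log\frac1\rho. \tag{11}$$

The vectors $v_1,\dots,v_h$ are orthonormal and orthogonal to $\hat y$. Hence

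$$\|y-\hat y\|^2\ge\sum_{l=1}^h|v_l^*y|^2\ge h\prod_{l=1}^h|v_l^*y|^{2/h}.$$

Lemma 5(d) and (11) now give

$$\mathbb E\log\|y-\hat y\|\ge\tfrac12\log h-1-\theta(k+h)\log(1/\rho).$$

Since $\zeta W$ and $W$ have the same distribution, the terms of $y=\sum_i\rho^iW^ie$ are orthogonal in mean square. Thus $\mathbb E\|y\|^2=(1-\rho^2)^{-1}$, and Jensen's inequality gives $\mathbb E\log\|y\|\le-\frac12\log(1-\rho^2)$. The choice of $h$ ensures that

$$h(1-\rho^2)\ge\frac12,\qquad(h-1)\log\frac1\rho\le\frac{\rho^2\log(1/\rho)}{1-\rho^2}\le\frac12.$$

Consequently,

$$\exp\mathbb E\log\frac{\|\hat y-y\|}{\|y\|}\ge\frac{\mathrm e^{-2}}{\sqrt2}\,\rho^{\theta(k+1)}\ge\frac1{11}\,\rho^{\theta(k+1)}.$$

If $\rho=\bar\rho$, we are done. Otherwise, $\rho^{\theta(k+1)}\ge(k/(k+1))^{k+1}\ge1/4$, and the assertion follows as well. □

## 4. Constrained minimization

We now identify $\mathbb C^N$ with $\mathbb R^{2N}$. Then $W$ is a real orthogonal matrix, and its adjoint is $W^T$. Define

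$$H=(I-\rho W)(I-\rho W)^T=(1+\rho^2)I-\rho(W+W^T).$$

The spectrum of $H$ lies in $[(1-\rho)^2,(1+\rho)^2]$. For every $\xi\in\mathbb R^{2N}$,

$$\|\xi-H^{-1}e\|_H=\|(I-\rho W^T)\xi-y\|,\qquad\|H^{-1}e\|_H=\|y\|. \tag{12}$$

If $0<\alpha<\beta$ and $\rho=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$, then

$$\frac\beta4(I-W)^T(I-W)+\frac\alpha4(I+W)^T(I+W)=sH,\qquad s=\frac{(\sqrt\alpha+\sqrt\beta)^2}4. \tag{13}$$

The next theorem uses the constraint to select a principal submatrix of $M$ that equals $sH$.

**Theorem 7.** *Let $\Lambda$ be any positive spectrum, let $N\ge4m+20$, and put $\theta=N/(N-2m-10)\le2$. For every $(k,m)$-algorithm there is an instance on which*

$$\exp\mathbb E\log\min\{\operatorname{err}(\hat x),1\}\ge\frac1{44}\,\rho_{4N}^{\,\theta(k+3)}. \tag{17}$$

*In particular, $\mathcal E(k,m)$ is bounded from below by the right-hand side.*

**Proof.** We may assume that $\rho_{4N}>0$, so that $8N\le n$. Let $\rho$ be the number given by theorem 6 for the parameters $(k+2,m+4)$ and $\bar\rho=\rho_{4N}$. Since $\rho\le\rho_{4N}$, there are $\alpha<\beta$ in $[\lambda_{n+1-4N},\lambda_{4N}]$ for which (13) holds.

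We first construct the transform. For $i\le4N$, both $\alpha$ and $\beta$ lie between $\lambda_{n+1-i}$ and $\lambda_i$. Rotations in the disjoint coordinate planes $(i,n+1-i)$ therefore give an orthogonal matrix $G$, independent of $W$, such that the leading $4N\times4N$ block of $G^T\Lambda G$ is $\operatorname{diag}(\beta I_{2N},\alpha I_{2N})$. Put

$$S=\frac1{\sqrt2}\begin{bmatrix}I&I\\I&-I\end{bmatrix},\qquad O=S\begin{bmatrix}I&0\\0&-W\end{bmatrix}S=\frac12\begin{bmatrix}I-W&I+W\\I+W&I-W\end{bmatrix},$$

and let $F=G\operatorname{diag}(O,I)$. This matrix is orthogonal. A product with $F$ costs one product with $W$, and a product with $F^T$ costs one with $W^T$. Partition all vectors after their first $2N$ entries. By (13), the matrix $M=F^T\Lambda F$ has the leading block $M_{11}=sH$.

We turn to the data. Let $\mathbf 1$ denote a vector of ones, and set

$$t=2(1-\rho)^{-2},\qquad t_1=\sqrt{st/\lambda_n},\qquad t_2=\lambda_1(t+t_1),$$

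$$x_0=\begin{bmatrix}t\mathbf1\\0\end{bmatrix},\qquad c=Mx_0+\begin{bmatrix}se\\-t_2\mathbf1\end{bmatrix}.$$

Since $\|H^{-1}e\|\le t/2$, the vectors

$$x^*=\begin{bmatrix}t\mathbf1+H^{-1}e\\0\end{bmatrix},\qquad g^*=Mx^*-c=\begin{bmatrix}0\\M_{21}H^{-1}e+t_2\mathbf1\end{bmatrix}$$

satisfy the optimality conditions, and $g_2^*\ge\lambda_1t_1\mathbf1$. By (5) and (12),

$$Q(x_0)-Q(x^*)=\tfrac s2\|y\|^2\le\tfrac12st.$$

Let $\hat x\ge0$ satisfy $Q(\hat x)\le Q(x_0)$, and put $w=\hat x-x^*$. Then (5) shows that $\|w\|\le t_1$. Hence $M_{21}w_1+g_2^*\ge0$. Since $w_2\ge0$, it follows that

$$Q(\hat x)-Q(x^*)=\tfrac s2\|w_1\|_H^2+\tfrac12w_2^TM_{22}w_2+w_2^T(M_{21}w_1+g_2^*)\ge\tfrac s2\|w_1\|_H^2.$$

In view of (12), the vector $\hat y=(I-\rho W^T)(\hat x_1-t\mathbf1)$ therefore satisfies

$$\frac{\|\hat y-y\|}{\|y\|}\le\operatorname{err}(\hat x). \tag{18}$$

We now use the given algorithm to approximate $y$. Compute $c$ with one product with $F$ and one with $F^T$, and run the algorithm. Evaluate $Q(\hat x)$ with one further product with $F$, and replace $\hat x$ by $x_0$ if $Q(\hat x)>Q(x_0)$. This replaces the error by $\min\{\operatorname{err},1\}$. Finally, form $\hat y$ with one product with $W^T$.

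The procedure uses at most $m+4$ products, and those with $W$ are made in at most $k+2$ batches. Theorem 6 and (18) give (17) when the expectation also extends over $W$. Hence (17) holds for some fixed $W$. The bound for $\mathcal E(k,m)$ follows from Jensen's inequality. □

In all these instances, $x^*$ has the same support as $x_0$. Knowledge of the active set would therefore not help. We can now determine the complexity.

**Theorem 8.** *For every positive spectrum $\Lambda$ and every $0<\varepsilon\le1/2$,*

$$\frac{K(\varepsilon)}{224}-2\le\mathcal C(\varepsilon)\le14K(\varepsilon).$$

**Proof.** Apply proposition 3 with $j=K(\varepsilon)$ and $k=6j$. It uses at most $14j$ transforms, and its error is at most $\sqrt2\,\varepsilon^{3/2}\le\varepsilon$.

For the lower bound, take an algorithm that uses $m=\mathcal C(\varepsilon)$ transforms. Run it 14 times with independent randomness, each time starting from the best vector found so far. Including the evaluations of $Q$, this uses at most $m'=14m+15$ transforms. No run increases the error, and each reduces it by the factor $\varepsilon$ with conditional probability at least $1/2$. Thus $\exp\mathbb E\log\operatorname{err}\le\varepsilon^7$ on every instance.

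Apply theorem 7 to this $(m',m')$-algorithm with $N=4m'+20$, and put $j=4N=224m+320$. Since $j\ge2(m'+3)$,

$$\rho_j^{\,j}\le\rho_j^{2(m'+3)}\le44\,\varepsilon^7\le\varepsilon.$$

Hence $K(\varepsilon)\le224m+320$. □

Theorem 7 also identifies the optimal contraction factor, with no loss in the exponent.

**Corollary 9.** *Consider a sequence of spectra with $n\to\infty$. Suppose that $\lambda_j\to\beta$ and $\lambda_{n+1-j}\to\alpha$ for every fixed $j$, where $0<\alpha<\beta$. Put $\rho=(\sqrt\beta-\sqrt\alpha)/(\sqrt\beta+\sqrt\alpha)$. Then, for fixed $k\ge1$ and $m\ge2k+1$,*

$$\frac1{44}\rho^{k+3}\le\liminf_{n\to\infty}\mathcal E(k,m)\le\limsup_{n\to\infty}\mathcal E(k,m)\le\sqrt{\beta/\alpha}\ \rho^{k-1}.$$

*The upper bound is achieved by the modulus iteration (6).*

**Proof.** In theorem 7, let first $n\to\infty$ and then $N\to\infty$. The upper bound is proposition 2. □

## 5. Unconstrained problems

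Theorem 6 also applies to linear systems whose matrix is accessible only through products. In this section no diagonalizing transform is available, and errors are relative to the norm of the solution.

**Corollary 10.** *Consider a randomized algorithm that evaluates at most $m$ products with an $n\times n$ matrix or its transpose. Suppose that the products with the matrix itself are made in at most $k$ batches, where $1\le k\le m$. Let $8m+8\le N\le n/2$ and $\theta=N/(N-4m-4)\le2$. In each of the following classes, the worst-case expected relative error is at least $\frac1{44}\bar\rho^{\,\theta(k+1)}$.*

*(a) Symmetric positive definite systems with condition number at most $\kappa>1$, with the error in the energy norm. Here every product counts as a product with the matrix itself, and $\bar\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*(b) General systems with condition number at most $\kappa>1$, with the error in the Euclidean norm. Here $\bar\rho=(\kappa-1)/(\kappa+1)$.*

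*(c) Tikhonov systems $(A^TA+\eta I)x=c$ with arbitrary $c$, with the error in the energy norm. The products are with $A$ and $A^T$, and the singular values of $A$ are bounded by a prescribed sequence $\sigma_1\ge\sigma_2\ge\cdots$. Here $\bar\rho=\varrho_{2N}$, where*

$$\varrho_j=\frac{\sqrt{\sigma_j^2+\eta}-\sqrt\eta}{\sqrt{\sigma_j^2+\eta}+\sqrt\eta}.$$

**Proof.** We may assume that $\bar\rho>0$. Apply theorem 6 with the parameters $(k,2m+1)$, and let $\rho\le\bar\rho$ be the number defined there.

For (a), take the system $Hx=e$. A product with $H$ costs one product with $W$ and one with $W^T$. By (12), one more product with $W^T$ turns the output into an approximation of $y$ with the same relative error.

For (b), take the system $(I-\rho W)x=e$. Its condition number is at most $(1+\rho)/(1-\rho)$.

For (c), take $A=\frac a2(I-W)$, with $0<a\le\sigma_{2N}$ chosen so that (13) holds for $\alpha=\eta$ and $\beta=a^2+\eta$. Then $\|A\|\le\sigma_{2N}$ and $A^TA+\eta I=sH$. Let $c=se$ and argue as in (a).

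If $n>2N$, append an identity block in (a) and (b) and a zero block in (c), and pad the right-hand side with zeros. □

In case (a), $k$ steps of CG give a relative error of at most $2\bar\rho^{\,k}$. If $m=o(n)$, then the choice $N=\lfloor n/2\rfloor$ gives $\theta=1+o(1)$. Thus neither randomization nor block iteration improves the Chebyshev rate.

Next take $k=m$ and $N=8m+8$. An algorithm with expected error at most $\varepsilon$ must then satisfy either $m+1>n/16$ or $\bar\rho^{\,2(m+1)}\le44\varepsilon$. For $\kappa\ge2$ and $\varepsilon\le1/100$, the number of products required is therefore of the order

$$\min\{n,\sqrt\kappa\log(1/\varepsilon)\},$$

and CG attains it. The same argument gives $\min\{n,\kappa\log(1/\varepsilon)\}$ in case (b). Relative errors and relative residuals differ by at most a factor $\kappa$, so these bounds also apply to the residual criterion of [9] with $\varepsilon$ replaced by $\kappa\varepsilon$.

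In case (c), the error of CG after $k>j$ steps is at most $2\varrho_{j+1}^{\,k-j}$; see [17]. The lower bound has the same form, with an index and an exponent that are both proportional to the number of products.

## 6. Examples

We evaluate the bounds for three kinds of spectra.

**Ideal low-pass filter.** Let $n$ be even. Suppose that half of the singular values of $A$ equal one and the others vanish, and let $\eta\le1$. Without the constraint, CG solves the problem in two steps. With the constraint, theorem 8 shows that the number of transforms needed is of the order

$$\min\{n,\eta^{-1/2}\log(1/\varepsilon)\}.$$

Thus the constraint removes the benefit of a gap in the spectrum.

**A fixed point spread function.** Keep a finitely supported point spread function and $\eta$ fixed, and let both dimensions of the image grow. The eigenvalues of $M$ sample a continuous function on increasingly fine grids. Unless this function is constant, corollary 9 applies. For these spectra, the contraction factor of the modulus iteration in algorithm 3 of [1] is optimal in our model.

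**Algebraic decay.** Let $\lambda_j=j^{-2\nu}+\eta$ with $\nu>0$ and $\eta\le1$. As $n\to\infty$, we have $\log(1/\rho_j)\to2\operatorname{arsinh}(\sqrt\eta\,j^\nu)$. If $\log2\le\log(1/\varepsilon)\le\eta^{-1/(2\nu)}$ and $n$ is sufficiently large, then (4) and theorem 8 show that the number of transforms needed is of the order

$$\big(\eta^{-1/2}\log(1/\varepsilon)\big)^{1/(\nu+1)}.$$

## 7. Conclusions

We determined, for every spectrum, how many black-box transforms a randomized algorithm needs for nonnegative Tikhonov regularization. Up to constant factors, the best strategy is to deflate the extreme eigenvalues and to iterate at the square-root rate on the rest. When both ends of the spectrum are heavily populated, the modulus iteration already has the optimal contraction factor. The same analysis gives sharp randomized lower bounds for linear systems in small dimensions.

The results have limits. They concern the convex problem (2), and not the outer iteration for (1). Only transforms are counted, so the low-rank projections in proposition 3 are free. Direct solves with a principal submatrix of $M$, or with a nonscalar diagonal shift, are not among the permitted queries. Finally, the hard transforms are random. A faster method for periodic deblurring is therefore not excluded, but it would have to use properties of the Fourier matrix beyond orthogonality and fast application.
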